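# Universality of the Hilbert Spectral Basis: Near-Optimal Kernel Compression via Shift and Scale Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral Filtering Operator expands convolution kernels in the eigenvectors of the Hilbert matrix. This basis was designed for decaying real exponentials, and it has been unclear how much it loses on other kernels against a basis learned for the task. We prove that it is near-optimal for *every* family of square-integrable kernels that is closed under shifts and rescalings. On $n$ grid points, if any $d$-dimensional space approximates such a family with error $\varepsilon$, then the first $Cd$ Hilbert modes approximate it with error $C\varepsilon\log n$, where $C$ is an absolute constant. For $d\le\sqrt n$ the loss is only $\sqrt{\log n}$, and this is sharp. No smoothness, linear dynamics or spectral condition is assumed. In higher dimensions, a hyperbolic cross of Hilbert modes has the same property up to logarithmic factors, whereas tied-index modes fail on the isotropic heat kernel. As consequences, elliptic Green's kernels need polylogarithmically many modes, and projection onto Hilbert modes competes with every linear estimator of the kernel.

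## 1 Introduction

Solution operators of constant-coefficient partial differential equations (PDEs) are convolutions, often with kernels that extend over the whole domain. To learn such an operator with few parameters, one restricts the kernel to a low-dimensional space. This space can be fixed in advance or fitted to the equations at hand.

Koren, Moschopoulos, Radinsky and Hazan [1] fix it. Their Spectral Filtering Operator (SFO) uses the leading eigenvectors of the Hilbert matrix, which they call the Universal Spectral Basis. Their theory covers one-dimensional three-point stencils, whose Green's kernels are impulse responses of a linear dynamical system (LDS). Their experiments suggest that the basis is useful far outside this setting.

The central question is whether the basis is universal in a quantitative sense. Completeness does not answer this, since every orthonormal basis is complete. We ask instead whether the leading Hilbert modes can compete with the best space chosen with full knowledge of the kernel family.

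We show that they can, as soon as the family has no preferred origin and no preferred unit of length. The contributions are:

1. We prove that Hilbert modes attain the Kolmogorov width of every such family, up to logarithmic factors, in every dimension and for every budget (Theorem 4.1). In one dimension the number of modes is within an absolute constant of the competitor's.
2. We deduce a comparison with all linear estimators (Corollary 4.2), and obtain polylogarithmic mode counts for elliptic and parabolic kernels (Proposition 4.3).
3. We show that the loss $\sqrt{\log n}$ is necessary, that neither symmetry can be dropped, and that Fourier and tied-index modes do not have this property (Section 4.4).

## 2 Related Work

**Spectral filtering.** Hazan, Singh and Zhang [2] introduced Hankel eigenvectors as filters for symmetric LDS. Later work treats asymmetric systems [3, 4] and nonlinear dynamics [5], and [1] applies the filters to spatial kernels. These results give upper bounds for specified model classes. Their approximation rates rest on eigenvalue decay of the kind proved by Beckermann and Townsend [6]. By construction, the filters are the principal components of one ensemble of exponentials. We know of no earlier comparison with the optimal space for a general kernel family.

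**Widths of invariant sets.** Averaging over a symmetry group to compute widths goes back to Ismagilov [7]; see also [8]. There the optimal frequencies depend on the set. Temlyakov showed that trigonometric hyperbolic crosses are simultaneously near-optimal for a scale of anisotropic smoothness classes; see [9]. Shulman [10] compared arbitrary and invariant approximating subspaces for representations of amenable groups. Our setting is a noncommutative semigroup observed through a finite grid, and one sequence of spaces serves all its invariant sets.

**Analytic tools.** The Mellin diagonalization of the Laplace transform is classical; see [11]. We also use the division argument behind Wiener's Tauberian theorem, the Carlson–Beurling inequality, and Weyl derivatives of imaginary order. The versions needed are proved below.

## 3 Background

Throughout, $n\ge3$, $U=\log n$, and $M\ge1$ is the spatial dimension. Positive constants $c,C$ depend only on $M$ unless stated otherwise.

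### 3.1 Kernels on a grid

As in the analysis of [1], we consider a one-sided window. A kernel is a function $g\in L^2(\mathbb R_+^M)$. Its discretization consists of the weighted cell averages

$$
(Rg)_j=\int g(t)\prod_{m=1}^M\eta(t_m-j_m)\,dt,\qquad j\in\{0,\dots,n-1\}^M,
$$

where $\eta(t)=\sqrt2\sin(\pi t)\mathbf 1_{[0,1]}(t)$. The adjoint $R^*$ is an isometry. We also apply $R$ to locally integrable functions.

Kernels on $\mathbb R^M$ are treated one orthant at a time with reflected modes, and matrix-valued kernels entry by entry. Errors are measured in the Euclidean norm. This is the root-mean-square error of the convolution at a grid point when the input is white noise.

### 3.2 Hilbert modes

Let $H=\big(1/(i+j+1)\big)_{0\le i,j<n}$, with orthonormal eigenvectors $\phi_1,\dots,\phi_n$ and eigenvalues $\pi\ge\sigma_1\ge\dots\ge\sigma_n$. Put $\Phi_L=\operatorname{span}\{\phi_l:l\le L\}$, and set $\sigma_l=0$ for $l>n$. The **Hilbert cross** is

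$$
\mathcal H(B)=\operatorname{span}\Big\{\phi_{l_1}\otimes\dots\otimes\phi_{l_M}:\ \prod_{m}\max(l_m,U)\le B\Big\}.
$$

For $M=1$ it is contained in $\Phi_B$. In general, splitting each index at $U,2U,4U,\dots$ gives

$$
\dim\mathcal H(B)\le CB\,\log^{M-1}\!\big(2+B/U^M\big).\tag{1}
$$

### 3.3 Closed families

For $\lambda\in(0,\infty)^M$ and $s\in[0,\infty)^M$, define

$$
(T_{\lambda,s}g)(t)=(\lambda_1\cdots\lambda_M)^{1/2}\,g\big(\lambda_1(t_1+s_1),\dots,\lambda_M(t_M+s_M)\big).
$$

These maps form a semigroup of contractions. For a Green's kernel, $\lambda$ changes the unit of length on each axis, and $s$ moves the source away from the window.

We call $\mathcal F\subset L^2(\mathbb R_+^M)$ **closed** if every $T_{\lambda,s}$ maps it into itself. No topological condition is intended. Write

$$
E(\mathcal F,V)=\sup_{g\in\mathcal F}\operatorname{dist}(Rg,V),\qquad 
\operatorname{width}_d(\mathcal F)=\inf_{\dim V\le d}E(\mathcal F,V).
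$$

The second quantity is the Kolmogorov width. It is the error of the best $d$ filters that could be learned for $\mathcal F$.

## 4 Results

### 4.1 Main theorem

**Theorem 4.1 (Universality).** *There is a constant $C$, depending only on $M$, such that for every $n\ge3$, every $d\ge1$ and every closed family $\mathcal F$,*

$$
E\big(\mathcal F,\mathcal H(Cd)\big)\le C(\log n)^{\gamma}\operatorname{width}_d(\mathcal F),\qquad
\gamma=\begin{cases}M-\tfrac12,&d\le\sqrt n,\\[2pt] \tfrac{3M-1}{2},&d>\sqrt n.\end{cases}
$$

The proof is in Appendix A. The bound has no additive term, so it transfers exponential rates as well as algebraic ones. When $d$ is polylogarithmic in $n$, (1) shows that the cross contains $O\big(d(\log\log n)^{M-1}\big)$ modes.

### 4.2 Examples

Each of the following families is closed.

- **Green's kernels.** The orbit $\{T_{\lambda,s}g\}$ of any square-integrable Green's kernel, whatever the type of the equation, and any union of such orbits.
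- **Linear systems.** The responses $t\mapsto u^*e^{-tA}v$ of norm at most one, where $A$ ranges over any set of matrices invariant under positive scaling. Complex eigenvalues and Jordan blocks are allowed.
- **Nonlinear systems.** The signals $t\mapsto o(x(\lambda t))$ of norm at most one. Here $x$ ranges over the trajectories of an autonomous evolution, $o$ over a cone of observables, and $\lambda$ over $(0,\infty)$.
- **Finite smoothness.** The functions with $\|g\|_2\le1$ and $\|t^rg^{(r)}\|_2\le1$.

### 4.3 Consequences

The remaining statements of this section are proved in Appendix B.

**Corollary 4.2 (Learning from noisy data).** *Let $\mathcal F$ be a closed family of real kernels. Suppose we observe $Y=Rg+\varsigma Z$, with $Z$ standard Gaussian. If some matrix $S$ satisfies $\mathbb E\|SY-Rg\|^2\le r$ for all $g\in\mathcal F$, then orthogonal projection onto some Hilbert cross has risk at most $C(\log n)^{3M-1}r$ on $\mathcal F$.*

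The competitors include Gaussian-process regression with the best prior covariance for $\mathcal F$.

**Proposition 4.3 (Elliptic and parabolic kernels).** *Let $\mathcal L$ be a real homogeneous polynomial of positive degree on $\mathbb R^M$, positive away from the origin. Let $g$ be the restriction to $\mathbb R_+^M$ of the kernel with symbol $e^{-\mathcal L}$, or with symbol $(1+\mathcal L)^{-1}$ if $\deg\mathcal L>M/2$. Then, with constants depending on $\mathcal L$,*

$$
\sup_{\lambda,s}\operatorname{dist}\big(RT_{\lambda,s}g,\Phi_L^{\otimes M}\big)\le Ce^{-cL/\log n}.
$$

Thus $O\big((\log n\log\frac1\varepsilon)^M\big)$ modes suffice for the $L^2$-normalized kernels, uniformly in the time, the reaction rate and the scaling of the axes. This covers heat kernels in all dimensions and diffusion–reaction resolvents for $M\le3$.

### 4.4 Ablations

**Proposition 4.4.** *The following hold for all sufficiently large $n$.*

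1. ***The logarithmic loss.** Fix $b\ge1$, and let $M=1$ and $d=\lceil2\log n\rceil$. Some closed family has $\operatorname{width}_d(\mathcal F)\le C_b$ and $E(\mathcal F,\Phi_{bd})\ge c\sqrt{\log n}$.*
2. ***The symmetries.** Theorem 4.1 fails if closure under only shifts, or only rescalings, is assumed.*
3. ***Other fixed bases.** If an orthonormal basis of $\mathbb C^n$ has entries bounded by $\beta/\sqrt n$, then $cn/\beta^2$ of its elements are needed to approximate $R(e^{-t})$ with relative error $1/2$.*
4. ***Tied indices.** For $M\ge2$, some discretized isotropic heat kernel has relative distance at least $1/\sqrt3$ from $\operatorname{span}\{\phi_l^{\otimes M}:1\le l\le n\}$.*

Part 3 applies to the Fourier and discrete cosine bases. Part 4 concerns a single kernel of the tied-index form used in [1].

## 5 Conclusion

The efficiency of the Hilbert basis does not depend on LDS structure. Any kernel family that has shift and scale symmetry and can be compressed linearly is compressed almost as well by Hilbert modes. In several dimensions, this holds for the hyperbolic cross and fails for the tied diagonal.

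The theorem compares linear spaces of shift-invariant kernels. It does not address the training of deep networks, and its constants are not optimized. We have not determined the best logarithmic exponents for $M\ge2$ or for budgets close to $n$.

## Appendix A. Theory: Universality of the Hilbert Cross

### A.1 Proof idea

Rescalings are diagonalized by the Mellin waves $t^{-1/2+ik}$.

**Step 1: Hilbert modes capture low frequencies.** About $K\log(n/K)$ modes capture the frequencies $|k|\le K$ with exponentially small error.

**Step 2: No smaller space captures the shifts of a high frequency.** The shifts of one wave of frequency $K$ spread over about $K\log(n/K)$ dimensions. A much smaller space $V$ therefore leaves a residual of constant size. Lower frequencies leave a residual of size at least $e^{-CK}$, up to logarithmic factors.

**Step 3: Rescaling separates the frequencies.** Dividing by these residuals, we write the Hilbert error of $g$ as an integral of the errors of $V$ along the orbit of $g$. Constant oversampling in Step 1 absorbs the factor $e^{CK}$.

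### A.2 Setup and notation

We may assume that $n$ exceeds a constant depending on $M$. Otherwise $\mathcal H(Cd)$ is the whole space for large $C$. Inner products are linear in the first argument, and *dyadic* means a member of $\{1,2,4,\dots\}$.

Let $n'$ be the largest dyadic number at most $n/2$. We define a cutoff $Q$ and a loss factor $W$ as follows.

- If $d\le\sqrt n$, let $Q$ be the least dyadic number at least $\sqrt n$, and let $W=1$.
- If $d>\sqrt n$, let $Q=n'$ and $W=U$.

For dyadic $\kappa$, put

$$
q(\kappa)=\min(\kappa,Q),\quad \ell(\kappa)=1+\log_2\frac{n'}{q(\kappa)},\quad N(\kappa)=q(\kappa)\ell(\kappa),\quad\rho(\kappa)=\max\Big(1,\frac\kappa n\Big).
$$

The function $N$ is nondecreasing, and

$$
U\le N(\kappa)\le n,\qquad N(2\kappa)\le2N(\kappa),\qquad N(4\kappa)\ge\tfrac43N(\kappa)\ \text{ if }4\kappa\le Q.\tag{2}
$$

Also, $U/\ell(\kappa)\le CW$.

For $k\in\mathbb R^M$, let $e_k(t)=\prod_mt_m^{-1/2+ik_m}$ and $\tilde g(k)=\int g\,\overline{e_k}$. The substitution $t_m=e^{u_m}$ turns this Mellin transform into a Fourier transform, so Plancherel's theorem applies. For a grid vector $f$, set $F_f(k)=\langle Re_k,f\rangle$. Then

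$$
\langle Rg,f\rangle=(2\pi)^{-M}\int\tilde g(k)F_f(k)\,dk.\tag{3}
$$

Finally, let $y(k,s)=R[e_k(\cdot+s)]$ and $\varpi(k)=\prod_m(1+|k_m|/n)$.

### A.3 Lemma 1: Hilbert modes capture low frequencies

**Lemma A.1.**

*(a) If $K\le Q$ is dyadic, $J\ge1$ is an integer and $L=2JN(K)$, then $\sigma_{L+1}\le\pi e^{-JK}$.*

*(b) For every unit vector $f$ and $\alpha\in\{0,1\}^M$, we have $\|\varpi\,\partial^\alpha F_f\|_{L^2(\mathbb R^M)}\le CU^{|\alpha|}$.*

*(c) Suppose also that $f\perp\Phi_{L_1}\otimes\dots\otimes\Phi_{L_M}$, and let $1\le K_m\le n$. Put $\Omega_m=[-2K_m,2K_m]$ if $L_m<n$, and $\Omega_m=\mathbb R$ otherwise. Then*

$$
\|\varpi\,\partial^\alpha F_f\|_{L^2(\prod_m\Omega_m)}\le CU^{|\alpha|}\sum_me^{2K_m}\sigma_{L_m+1}^{1/6}.
$$

*Proof.* (a) With $\Delta=\operatorname{diag}(j+\frac12)$, the matrix $\Delta H+H\Delta$ has rank one. By [6, Theorem 2.1], every rational function $r$ of degree at most $L$ satisfies

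$$
\sigma_{L+1}\le\sigma_1\,\frac{\max_j|r(j+\frac12)|}{\min_j|r(-j-\frac12)|}.
$$

Take $r$ to be a product of factors $(x-a)/(x+a)$. Use one factor for each $a=\frac12,\frac32,\dots,K-\frac12$, and $JK$ factors for each dyadic $a\in[K,n']$. The degree is $K+JN(K)\le L$.

Each node $j+\frac12$ is either a zero of $r$ or lies in $[a,4a]$ for one of these dyadic $a$. Hence $|r(j+\frac12)|\le(3/5)^{JK}$. Since $r(-x)=1/r(x)$ and $9/25<1/e$, the claim follows.

(b) First let $M=1$. Write $F=F_f$ and $\Psi=R^*f$, so that $F(k)=\int e_k\overline\Psi$. The function $\Psi$ lies in $H_0^1(0,n)$, with $\|\Psi\|=1$, $\|\Psi'\|=\pi$ and $|\Psi(t)|\le Ct$ on $(0,1)$.

Up to unimodular constants, differentiation in $k$ corresponds to multiplication by $\log t$, and multiplication by $k$ corresponds to $t\partial_t+\frac12$. Plancherel gives

$$
\|F^{(j)}\|_2\le CU^j\quad(j\le2),\qquad\|kF^{(j)}\|_2\le CnU^j\quad(j\le1).
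$$

This proves (b) for $M=1$. The general case follows because norms of operators between Hilbert spaces multiply under tensor products.

(c) Again start with $M=1$. We may assume $L<n$. Put $\sigma=\sigma_{L+1}$ and $f^*(x)=\sum_j\overline{f_j}x^j$. Then

$$
\int_0^1|f^*|^2=\langle Hf,f\rangle\le\sigma.
$$

On $[0,\frac12]$, both $f^*$ and its derivative are bounded by absolute constants. If $a$ is the maximum of $|f^*|$ there, then $|f^*|\ge a/2$ on an interval of length $ca$. Thus $a\le C\sigma^{1/3}$.

The Laplace transform of $\overline\Psi$ is

$$
\Lambda(p)=f^*(e^{-p})\int\eta(t)e^{-pt}dt,
$$

and the last integral is at most $C/(1+p)$. Splitting at $p=\log2$ gives $\|\Lambda\|_2\le C\sigma^{1/3}$. Moreover,

$$
\int_0^\infty p^{-1/2-ik}\Lambda(p)\,dp=\Gamma(\tfrac12-ik)F(k),\qquad|\Gamma(\tfrac12-ik)|^2=\frac{\pi}{\cosh\pi k}.
$$

So on $\Omega=[-2K,2K]$ we have $\|F\|_{L^2(\Omega)}\le C\min(1,e^{\pi K}\sigma^{1/3})$. On intervals of length at least one, the interpolation inequality

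$$
\|F'\|\le C\big(\|F\|+\|F\|^{1/2}\|F''\|^{1/2}\big)
$$

holds with an absolute constant. Together with $\|F''\|_2\le CU^2$ and $\varpi\le3$ on $\Omega$, it proves (c) for $M=1$.

For general $M$, let $\Pi_L$ be the orthogonal projection onto $\Phi_L$. Then

$$
f=\sum_m\big(\Pi_{L_1}\otimes\dots\otimes\Pi_{L_{m-1}}\otimes(I-\Pi_{L_m})\otimes I\otimes\dots\otimes I\big)f.
$$

For the $m$th term, use the one-dimensional form of (c) in coordinate $m$ and that of (b) in the others. ∎

### A.4 Lemma 2: Shifts spread a wave over many dimensions

This subsection is one-dimensional. We weight shifts by the measure

$$
d\nu(s)=\Big(\frac{\mathbf 1_{[1,n]}(s)}{Us}+\frac{\sqrt n\,\mathbf 1_{[n/2,\infty)}(s)}{s^{3/2}}\Big)ds,
$$

whose mass is less than $4$. Operators on $L^2(\nu)$ act on vector-valued functions coordinatewise.

**Lemma A.2.** *There is an absolute dyadic constant $K_0$ with the following property. For each dyadic $\kappa\ge K_0$, there are a probability measure $\omega$ and an operator $A:L^2(\nu)\to L^2(\omega)$ such that:*

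*(a) $\|A\|\le CW^{1/2}\rho(\kappa)^{3/4}$.*

*(b) For $\kappa/2\le|k|\le2\kappa$, the function $z(k)=Ay(k,\cdot)\in L^2(\omega;\mathbb C^n)$ satisfies*

$$
c\le\|z(k)\|\le C,\qquad\|z'(k)\|\le C\log(n+\kappa).
$$

*(c) For the same $k$ and all $\psi\in\mathbb C^n$,*

$$
\|\langle z(k),\psi\rangle\|^2_{L^2(\omega)}\le C\|\psi\|^2/N(\kappa).
$$

*(d) If $\kappa\le n'$, there are operators $A(k):L^2(\nu)\to L^2(\omega)$, smooth in $k\in[-2\kappa,2\kappa]$, with*

$$
A(k)y(k,\cdot)=z(\kappa),\qquad\|A(k)\|+U^{-1}\|A'(k)\|\le W^{1/2}e^{C\kappa}.
$$

*Proof.* Write $q,\ell,\rho$ for the values of these functions at $\kappa$. If $\kappa\le n'$, let $\mathcal S$ be the set of the $\ell$ dyadic numbers in $[q,n']$. Otherwise $\kappa>n/2$, and we let $\mathcal S=\{\kappa\}$.

To sample from $\omega$, choose $a\in\mathcal S$ uniformly and then $s\in[a,2a)$ uniformly. For such $s$, put

$$
X=\max(a,\kappa),\qquad h=X/\kappa.
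$$

Thus $h$ is dyadic and $h\le\min(a,n)$. Let $w_0(v)=(v-v^2/2)e^{-v}$, whose Laplace transform is $\mu(p)=p/(1+p)^3$. Define

$$
(A\varphi)(s)=\rho^{1/2}\int_0^\infty w_0(v)\,\varphi(s+hv)\,dv.
$$

Then $z(k)(s)=\rho^{1/2}R[E_h(\cdot+s)]$, where $E_h(x)=\int_0^\infty w_0(v)e_k(x+hv)\,dv$.

**Proof of (a).** We use only the bound $|w_0(v)|\le C(1+v)^{-3/2}$. By Cauchy–Schwarz,

$$
\|A\varphi\|^2\le C\rho\iint|\varphi(s+hv)|^2(1+v)^{-3/2}\,dv\,d\omega(s).
$$

For fixed $a$, the density of $x=s+hv$ vanishes for $x<a$. It is at most $C/a$ on $[a,4a]$, and at most $Ch^{1/2}x^{-3/2}$ beyond. It is therefore at most $Ca^{1/2}x^{-3/2}\mathbf 1_{x\ge a}$.

If $\kappa\le n'$, the average over $a$ is at most $C\ell^{-1}\min(x,n)^{1/2}x^{-3/2}\mathbf 1_{x\ge1}$. This is at most $CW$ times the density of $\nu$. If $\kappa>n'$, the density is at most $C\rho^{1/2}$ times that of $\nu$. Both cases give (a).

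**Proof of the lower bound in (b).** Consider a cell $j$ with $x=j+s\in[X,4X]$. For $t\in[0,1]$, the number $\delta=(t+hv)/x$ is at most $(1+v)/\kappa$. Hence

$$
\big|(1+\delta)^{-1/2+ik}-e^{ik\delta}\big|\le\frac{\delta+|k|\delta^2}{2}\le\frac{C(1+v)^2}{\kappa}.
$$

The $j$th coordinate of $R[E_h(\cdot+s)]$ is therefore

$$
e_k(x)\Big[\mu(-ikh/x)\int_0^1\eta(t)e^{ikt/x}dt+O(1/\kappa)\Big].
$$

Here $|k|h/x\in[\frac18,2]$ and $|k|/x\le2$, so both factors of the main term are bounded away from zero. For $K_0$ large, the coordinate has modulus at least $cX^{-1/2}$.

If $\kappa\le n'$, this applies to the $X$ cells $X\le j<2X$. If $\kappa>n'$, it applies to all $n$ cells, and $1\le\rho n/X\le2$. In both cases $\|z(k)(s)\|\ge c$.

**Proof of the upper bounds in (b).** Allow complex $k$ within distance $1/\log(n+\kappa)$ of the stated range. Every argument $x'$ of $e_k$ that occurs lies in $[1,C(n+\kappa)(1+v)]$, so $|x'^{\,ik}|\le C(1+v)$.

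Let $x=j+s$. If $x\ge X$, use $\int w_0=0$ and the mean value theorem. They bound the $j$th coordinate of $R[E_h(\cdot+s)]$ by $C\kappa hx^{-3/2}=CXx^{-3/2}$.

If $x<X$, then $X=\kappa$ and $h=1$. Integrate by parts against $\eta$, using the antiderivative $x'^{\,1/2+ik}/(\frac12+ik)$. This bounds the coordinate by $C\kappa^{-1}\kappa^{1/2}=CX^{-1/2}$.

The squares of these bounds sum to at most $C\min(1,n/X)$. Thus $\|z(k)\|\le C$ on the complex neighborhood. Cauchy's estimate gives the bound on $z'$.

**Proof of (c).** Extend $e_k$ by zero to the negative axis. Its distributional Fourier transform is the function $\Gamma(\frac12+ik)(i\xi)^{-1/2-ik}$. The squared modulus of this function is at most $2\pi/|\xi|$, uniformly in $k$. Since $\hat E_h(\xi)=\mu(-ih\xi)\hat e_k(\xi)$,

$$
\sum_{h\text{ dyadic}}\frac{|\hat E_h(\xi)|^2}{h}\le2\pi\sum_{h\text{ dyadic}}\frac{h|\xi|}{(1+h^2\xi^2)^3}\le C.
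$$

With $\Psi=R^*\psi$, Plancherel gives

$$
\sum_{h\text{ dyadic}}\frac1h\int_{\mathbb R}\Big|\int E_h(t+s)\overline{\Psi(t)}\,dt\Big|^2ds\le C\|\psi\|^2.\tag{4}
$$

If $\kappa\le n'$, then $a\ge hq$ for every $a\in\mathcal S$. The density of $\omega$ on $[a,2a)$ is then at most $1/(hq\ell)=1/(hN(\kappa))$. These intervals are disjoint, so (4) proves (c). If $\kappa>n'$, then $h=1$, and (4) gives the constant $C\rho/\kappa\le C/n\le C/N(\kappa)$.

**Proof of (d).** For real $\theta$, define

$$
w_\theta(v)=\frac1{2\pi i}\int e^{pv}p^{i\theta}\mu(p)\,dp,
$$

integrating upward along the two rays $\arg p=\pm3\pi/4$. By Cauchy's formula, the Laplace transform of $w_\theta$ on $(0,\infty)$ is $p^{i\theta}\mu(p)$. In particular, the notation agrees with $w_0$.

On the rays, $|\log p|^j|\mu(p)|\le C_j|p|^{1/2}(1+|p|)^{-2}$. Consequently,

$$
|\partial_\theta^jw_\theta(v)|\le C_je^{3|\theta|}(1+v)^{-3/2}.\tag{5}
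$$

Put $\theta=k-\kappa$, note that $\rho=1$, and set

$$
(A(k)\varphi)(s)=h^{-i\theta}\,\frac{\Gamma(\frac12-ik)}{\Gamma(\frac12-i\kappa)}\int_0^\infty w_\theta(v)\,\varphi(s+hv)\,dv.
$$

Insert the identity $\Gamma(\frac12-ik)e_k(x)=\int_0^\infty p^{-1/2-ik}e^{-px}dp$. For $x>0$ it gives

$$
h^{-i\theta}\,\Gamma(\tfrac12-ik)\int_0^\infty w_\theta(v)e_k(x+hv)\,dv=\int_0^\infty p^{-1/2-i\kappa}\mu(hp)e^{-px}dp.
$$

The right side does not depend on $k$. Hence $A(k)y(k,\cdot)=A(\kappa)y(\kappa,\cdot)=z(\kappa)$.

The norm bounds follow from (5) and the proof of (a). Indeed, $|\theta|\le3\kappa$, $\log h\le U$, the functions $\Gamma$ and $\Gamma'$ are bounded on the line with real part $\frac12$, and $|\Gamma(\frac12-i\kappa)|^{-1}\le e^{\pi\kappa/2}$. ∎

### A.5 Proof of Theorem 4.1

Let $\dim V\le d$ and $\varepsilon=E(\mathcal F,V)<\infty$. Let $P$ be the orthogonal projection onto $V$. Put

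$$
D=C_1d,\qquad B=(4J)^MD,
$$

where $C_1$ and the integer $J$ will be chosen in terms of $M$ alone.

We may assume $N(Q)^M\ge D$. For $d\le\sqrt n$ this holds because $N(Q)\ge c\sqrt n\,U$ and $n$ is large. For $d>\sqrt n$ we have $N(Q)>n/4$, so its failure would give $B\ge n^M$, and $\mathcal H(B)$ would be the whole space.

Fix $g\in\mathcal F$ and a unit vector $f\perp\mathcal H(B)$, and write $F=F_f$. It suffices to prove

$$
|\langle Rg,f\rangle|\le CW^{M/2}U^{M-1/2}\varepsilon.\tag{6}
$$

**The residual along the orbit.** Let $\mathcal X=L^2(\nu^{\otimes M};\mathbb C^{n^M})$. For $u,k\in\mathbb R^M$, define elements of $\mathcal X$ by

$$
r(u)(s)=(I-P)RT_{e^u,s}\,g,\qquad b(k)(s)=(I-P)y(k,s).
$$

Since $\mathcal F$ is closed, $\|r(u)\|\le2^M\varepsilon$ for every $u$.

For each $s$ and $\psi$, Plancherel gives $\int|\langle y(k,s),\psi\rangle|^2dk=(2\pi)^M\|\psi\|^2$. Thus $b\in L^2(\mathbb R^M;\mathcal X)$. Rescaling by $e^u$ multiplies $\tilde g(k)$ by $e^{ik\cdot u}$, so

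$$
r(u)=(2\pi)^{-M}\int e^{ik\cdot u}\,\tilde g(k)\,b(k)\,dk.\tag{7}
$$

The integral converges absolutely.

**Frequency blocks.** Let $I_{K_0}=[-2K_0,2K_0]$, and let $I_\kappa=\{\kappa/2\le|k|\le2\kappa\}$ for dyadic $\kappa>K_0$. For $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_M)$, put $I_{\boldsymbol\kappa}=\prod_mI_{\kappa_m}$. These blocks have bounded overlap. Choose a smooth partition of unity $\chi_{\boldsymbol\kappa}$ supported on them, with uniformly bounded derivatives up to order $M$.

For each block, let $\tau=\tau(\boldsymbol\kappa)$ be the least dyadic number at least $K_0$ such that

$$
\prod_mN(\max(\kappa_m,\tau))\ge D.
$$

By our assumption, $\tau\le Q$. Call the block *outer* if $\tau=K_0$, and *inner* otherwise.

**Division on a block.** In each coordinate with $\kappa_m>\tau$, take the operator $A$ of Lemma A.2 at level $\kappa_m$. In each other coordinate, take the operator $A(k_m)$ of part (d) at level $\tau$. Let $\mathbf A(k)$ be their tensor product, and put $\mathbf z(k)=\mathbf A(k)y(k,\cdot)$ for $k\in I_{\boldsymbol\kappa}$.

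The function $\mathbf z(k)$ is a tensor product of the functions in Lemma A.2. Therefore $c\le\|\mathbf z(k)\|\le C$, and part (c) tensorizes to

$$
\|\langle\mathbf z(k),\psi\rangle\|^2\le C\|\psi\|^2/D\qquad\text{for all }\psi\in\mathbb C^{n^M}.
$$

Summing over an orthonormal basis of $V$ gives $\|P\mathbf z(k)\|^2\le Cd/D=C/C_1$. These constants do not depend on $C_1$. Fix $C_1$ so large that

$$
\zeta(k):=(I-P)\mathbf z(k)
$$

has norm at least $c/2$.

The operator $\mathbf A(k)$ acts only on the shift variables, so $\zeta(k)=\mathbf A(k)b(k)$. Hence

$$
\beta_{\boldsymbol\kappa}(k):=\frac{\mathbf A(k)^*\zeta(k)}{\|\zeta(k)\|^2}\qquad\text{satisfies}\qquad\langle b(k),\beta_{\boldsymbol\kappa}(k)\rangle=1.
$$

We have $\log(n+\kappa)\le CU\rho(\kappa)^{1/4}$, and $\prod_m\rho(\kappa_m)\le C\varpi(k)$ on the block. Lemma A.2 and the product rule now give a constant $C_2=C_2(M)$ such that

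$$
\|\partial^\alpha\beta_{\boldsymbol\kappa}(k)\|\le CW^{M/2}e^{C_2\tau}U^{|\alpha|}\varpi(k),\qquad\alpha\in\{0,1\}^M.\tag{8}
$$

**Summing the blocks.** Define

$$
G=\overline F\sum_{\boldsymbol\kappa}\chi_{\boldsymbol\kappa}\beta_{\boldsymbol\kappa},\qquad\text{so that}\qquad\langle b(k),G(k)\rangle=F(k).\tag{9}
$$

We claim that for $\alpha\in\{0,1\}^M$,

$$
\sum_{\boldsymbol\kappa}e^{2C_2\tau(\boldsymbol\kappa)}\|\varpi\,\partial^\alpha F\|^2_{L^2(I_{\boldsymbol\kappa})}\le CU^{2|\alpha|+M-1}.\tag{10}
$$

The outer blocks contribute at most $CU^{2|\alpha|}$, by Lemma A.1(b).

Group the inner blocks according to the vector $\mathbf K$ with entries $K_m=\min(\max(\kappa_m,\tau),Q)$. Minimality of $\tau$ and (2) give

$$
\tau\le\min_mK_m,\qquad D\le\prod_mN(K_m)<2^MD.\tag{11}
$$

There are $O(U)$ choices for each of $K_1,\dots,K_{M-1}$. By (2) and (11), each choice leaves $O(1)$ possibilities for $K_M$. So there are at most $CU^{M-1}$ groups.

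Fix a group and put $L_m=2JN(K_m)$. Then $L_m\ge U$ and $\prod_mL_m\le B$. Thus $\bigotimes_m\Phi_{L_m}$ is contained in $\mathcal H(B)$ and is orthogonal to $f$.

All blocks of the group lie in the set $\prod_m\Omega_m$ of Lemma A.1(c). Indeed, if $K_m<Q$, then $\kappa_m\le K_m$. The case $K_m=Q$ is excluded by (11) when $d\le\sqrt n$ and $n$ is large. When $d>\sqrt n$, it gives $L_m=2Jn'\ge n$ for $J\ge2$, so $\Omega_m=\mathbb R$.

By bounded overlap and Lemma A.1(a, c), the group contributes at most

$$
CU^{2|\alpha|}\Big(\sum_me^{(C_2+2-J/6)K_m}\Big)^2.
$$

Choose $J\ge6(C_2+2)$. Each group then contributes at most $CU^{2|\alpha|}$, which proves (10). Combining (8) and (10) with the product rule yields

$$
\|\partial^\alpha G\|_{L^2(\mathbb R^M;\mathcal X)}\le CW^{M/2}U^{|\alpha|+(M-1)/2}.
$$

**Conclusion.** Let $\check G$ be the inverse Fourier transform of $G$. Cauchy–Schwarz with the weight $\prod_m(1+u_m^2/U^2)$, followed by Plancherel, gives

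$$
\int\|\check G(u)\|\,du\le CU^{M/2}\sum_{\alpha\in\{0,1\}^M}U^{-|\alpha|}\|\partial^\alpha G\|_2\le CW^{M/2}U^{M-1/2}.
$$

In particular, $G(k)=\int e^{-ik\cdot u}\check G(u)\,du$. By (7), Fubini's theorem, (9) and (3),

$$
\int\langle r(u),\check G(u)\rangle\,du=(2\pi)^{-M}\int\tilde g(k)\langle b(k),G(k)\rangle\,dk=\langle Rg,f\rangle.
$$

Since $\|r(u)\|\le2^M\varepsilon$, this proves (6). Taking the supremum over $f$ and $g$, and then the infimum over $V$, completes the proof. ∎

## Appendix B. Proofs of the Consequences and Ablations

### B.1 Proof of Corollary 4.2

The risk of $S$ at $x=Rg$ is $\|(I-S)x\|^2+\varsigma^2\|S\|_F^2$. Let $V$ be spanned by the right singular vectors of $I-S$ with singular value below $\frac12$, and put $d=\dim V$.

Every unit vector $v\in V$ has $\|Sv\|\ge\frac12$, so $\varsigma^2d\le4r$. Also $\operatorname{dist}(x,V)\le2\|(I-S)x\|$, so $E(\mathcal F,V)^2\le4r$.

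If $d=0$, use the cross $\mathcal H(0)=\{0\}$. Otherwise project onto $\mathcal H(Cd)$. The squared bias is at most $CU^{3M-1}r$ by Theorem 4.1. The variance is at most $C\varsigma^2dU^{M-1}\le CU^{M-1}r$ by (1). ∎

### B.2 Proof of Proposition 4.3

Let $S$ denote the symbol. By homogeneity and positivity, there is $\theta\in(0,\pi/4)$ such that $\operatorname{Re}\mathcal L(\xi)\ge c|\xi|^{\deg\mathcal L}$ whenever each $\xi_m\in\mathbb C$ lies within angle $2\theta$ of the real axis.

Let $\mathcal C$ consist of the rays with arguments $\pi-\theta$ and $\theta$, oriented from left to right. Cauchy's theorem in each variable gives

$$
g(t+s)=(2\pi)^{-M}\int_{\mathcal C^M}S(\xi)\,e^{is\cdot\xi}\,e^{it\cdot\xi}\,d\xi.
$$

For the resolvent, first insert a factor $e^{-\delta\mathcal L}$ and then let $\delta\to0$.

Consider the amplitude $S(\xi)e^{is\cdot\xi}$ on one product of rays. It extends holomorphically under rotations of each variable by angles up to $\theta$. The rotated rays stay in the closed upper half-plane, so the $L^2$ norms are bounded uniformly in $s$. Rotation by a vector of angles $\vartheta$ multiplies the Mellin transform by $e^{-\vartheta\cdot k}$. The Mellin transform therefore has norm at most $Ce^{-\theta K}$ outside $[-2K,2K]^M$.

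Along a ray, $|e^{it\xi}|=e^{-t|\xi|\sin\theta}$. The integral operator with kernel $e^{it\xi}$ is thus bounded on $L^2$, and it sends $e_k$ to a bounded multiple of $e_{-k}$. So $g(\cdot+s)$ satisfies the same Mellin tail bound. So does every $T_{\lambda,s}g$, since rescaling preserves the modulus of the Mellin transform.

For a unit vector $f\perp\Phi_L^{\otimes M}$ and $1\le K\le n$, formula (3) and Lemma A.1 give

$$
|\langle RT_{\lambda,s}g,f\rangle|\le Ce^{2K}\sigma_{L+1}^{1/6}+Ce^{-\theta K}.
$$

Lemma A.1(a), applied at level one, gives $\sigma_{L+1}\le Ce^{-cL/U}$. Take $K$ to be a small multiple of $L/U$. If this makes $K<1$, or if $L\ge n$, the claim is trivial. ∎

### B.3 Proof of Proposition 4.4

**Part 1.** Fix a constant $K\ge1$. For $0\le k\le K$, the phase of $e_k$ varies by at most one on each cell $j\ge K$. Hence $\|Re_k\|^2\ge cU$ for large $n$.

Plancherel gives $\int\|\Pi_{bd}Re_k\|^2dk\le2\pi bd$. If $K$ is a large multiple of $b$, some $k\in[0,K]$ therefore satisfies

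$$
\operatorname{dist}(Re_k,\Phi_{bd})\ge c\sqrt U.
$$

Let $V$ be spanned by the vectors $y(k,a)$ with $a\le n$ dyadic. Then $\dim V\le d$. Every $y(k,s)$ is within distance $CK$ of $V$:

- For $s\in[a,2a]$, the mean value theorem gives $\|y(k,s)-y(k,a)\|\le CK$.
- For $s\le1$, compare with $y(k,1)$ in the same way, bounding the first cell directly.
- For $s\ge n$, we have $\|y(k,s)\|\le1$.

Let $\mathcal F$ be the orbit of $g(t)=e_k(t)e^{-\delta|\log t|}\in L^2$. Since $\big|\log\frac{t+s}{1+s}\big|\le|\log t|$,

$$
\big\|RT_{\lambda,s}g-\lambda^{ik}e^{-\delta|\log(\lambda(1+s))|}\,y(k,s)\big\|\le\delta\,\big\|R(t^{-1/2}|\log t|)\big\|.\tag{12}
$$

Choosing $\delta$ small proves both claims.

**Part 2.** By (12) with $s=0$, the rescalings of this $g$ lie arbitrarily close to one line as $\delta\to0$. Yet $Rg$ remains at distance $c\sqrt U$ from $\Phi_{bd}$.

The shifts of one decaying exponential lie exactly on a line. Discretized exponentials span $\mathbb C^n$, so one of them lies outside $\Phi_{n-1}$.

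**Part 3.** The vector $R(e^{-t})$ has Euclidean norm at least $c$ and $\ell^1$ norm at most $C$. Any $L$ basis elements therefore capture squared norm at most $CL\beta^2/n$.

**Part 4.** For $a\in[1,n]$, the discretization of $e^{-|t|^2/a^2}$ is proportional to $x_a^{\otimes M}$. Here $x_a$ is a unit vector that depends continuously on $a$, and $\langle x_1,x_n\rangle=O(n^{-1/2})$.

The sets $\{a:\langle x_a,\phi_l\rangle^2>2/3\}$ are relatively open and pairwise disjoint. None contains both endpoints, because

$$
\langle x_1,\phi_l\rangle^2+\langle x_n,\phi_l\rangle^2\le1+|\langle x_1,x_n\rangle|<\tfrac43.
$$

By connectedness, some $a$ belongs to none of them. For this $a$, the tied modes capture squared norm

$$
\sum_l\langle x_a,\phi_l\rangle^{2M}\le(2/3)^{M-1}\le2/3.\qquad∎
$$
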